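# Learning to Bound Without Ground Truth: The Cramér-Rao Bound of a Generic Smooth Channel from Three Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn the Cramér-Rao bound (CRB) of an unknown channel need measurements labeled with the true parameter. Such labels are often unavailable. This work learns the CRB from $n$ unlabeled bursts, each consisting of independent exposures of one unknown parameter value. We assume fixed dimensions, a smooth channel with light tails, a parameter distribution that covers a cube, and one known unbiased statistic. For channels that satisfy a condition called balance, an explicit algorithm using three exposures attains error $n^{-1/4+\epsilon}$. Balance holds for linear Gaussian and photon-counting camera models, and almost surely after an arbitrarily small random perturbation of any channel in the class. With four exposures we obtain a bound that is valid with high probability on the whole class and is tight at the same rate on balanced channels. No fixed burst length improves the exponent $1/4$, and two exposures do not suffice in general.

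**Index Terms:** CRB, generative models, self-supervised learning, repeated measurements.

## I. Introduction

The Cramér-Rao bound limits the accuracy of unbiased estimators, but evaluating it requires the likelihood. Habi, Messer and Bresler [1] proposed to train a conditional generative model and to evaluate its CRB, which they call the Generative CRB (GCRB). They left open how finite training data affect the result, and how to ensure that it is a lower bound.

Their method, like other data-driven approaches [2]–[4], uses true parameter values. For a physical sensor, recording these values takes a much better sensor. Even the clean images behind the camera model in [1] are estimates, computed from sequences of noisy exposures [5]. What can readily be recorded is a *burst*, that is, several measurements of the same unknown parameter. Bursts are already used to train denoisers [6] and noise models [7]. We ask whether they determine the CRB, and how many are needed.

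The closest theory concerns identification. Hu and Schennach [8] identify a continuous latent variable model from three measurements, given injectivity conditions and a known centering. For finitely many latent states there are spectral estimators [9], [10], and Vandermeulen and Scott [11] show that four observations determine a mixture of linearly independent components among all finite mixtures. Rates are known for additive, signal-independent noise [12]. We know of no earlier sharp rate for an unrestricted noise law with a continuous parameter.

A slow rate might be expected, since regression with Gaussian errors in the covariate has logarithmic rates over Hölder classes [13]. However, deconvolution is faster when the target is as smooth as the noise [14], and here the target is the noise law itself. We show that the two effects can cancel even though the operator to be inverted is unknown.

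Under the regularity conditions of Assumption II.1, our contributions are as follows.

- We give an explicit three-exposure estimator of the CRB of a balanced channel, with error $n^{-1/4+\epsilon}$.
- We prove that if the true channel is balanced, every regular generator that fits its four-exposure bursts has an accurate GCRB. This yields a lower bound whose validity does not require balance.
- We prove that the exponent $1/4$ is optimal for every fixed burst length, and that pairs are insufficient in general.
- We show that balance holds generically and for two standard sensor models.

Sec. II presents the problem and the method, and Sec. III states the guarantees. Sec. IV treats measurement models and Sec. V concludes. All proofs are in Sec. VI.

## II. The CRB from Unlabeled Bursts

### A. Notation

The parameter is $\theta\in\Theta=[-1,1]^k$ and the measurement is $R\in\mathbb R^d$. We write $\|\cdot\|$ for Euclidean, Hilbert and spectral norms, $\|\cdot\|_1$ for the norm of $L^1(\mathbb R^d)$, and $\|\cdot\|_\pi$ for that of $L^2(\pi)$. For a multi-index $\nu$, let $|\nu|=\sum_l\nu_l$ and $T_\nu(\theta)=\prod_lT_{\nu_l}(\theta_l)$, where $T_j$ is the Chebyshev polynomial. Constants $C$ may change from line to line.

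### B. Data Model and Problem Statement

A *model* consists of a distribution $\pi$ on $\Theta$ and a channel density $p(r;\theta)$. Its score, Fisher information matrix (FIM) and CRB are

$$s=\nabla_\theta\log p,\qquad F_p(\theta)=\mathbb E_\theta[ss^T],\qquad \mathrm{CRB}_p(\theta)=F_p(\theta)^{-1}.$$

A burst of $m$ exposures has density

$$p^{(m)}(r_1,\dots,r_m)=\int\prod_{j=1}^mp(r_j;\theta)\,\pi(d\theta).$$

Bursts cannot reveal the coordinates in which $\theta$ is expressed. As in [8], we fix them by a centering condition, using a known continuous statistic $t:\mathbb R^d\to\mathbb R^k$. In denoising with zero-mean noise, $t$ is the rescaled noisy image.

**Assumption II.1 (Regular model).** There are constants $M=(M_b)_{b\ge0}$ such that the following hold.

- **A.1** $\pi$ is at least $1/M_0$ times Lebesgue measure on $\Theta$.
- **A.2** $p$ is positive and smooth. For every $b\ge 1$, its partial derivatives in $(r,\theta)$ of orders $0,\dots,b$ are bounded by $M_b(1+\|r\|)^{-b}$.
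- **A.3** For all $\theta$ and $b\ge1$, we have $\mathbb E_\theta t(R)=\theta$, $\mathbb E_\theta\|t\|^b\le M_b$ and $\mathbb E_\theta\|s\|^b\le M_b$.

The information inequality applied to $t$ gives $M_2^{-1}I\preceq F_p\preceq M_2I$. Small errors in the FIM and in the CRB are therefore equivalent up to constants.

**Problem 1.** Given $n$ independent bursts from an unknown regular model, and no parameter values, approximate $\mathrm{CRB}_p(\theta)$ for all $\theta\in\Theta$.

Write $Ph(\theta)=\mathbb E_\theta h(R)$, and expand

$$p(r;\theta)=\sum_\nu c_\nu(r)T_\nu(\theta).$$

A *profile* is a pair of nondecreasing sequences $w_L\ge1$ and $v_L\ge L+2$ such that $v_L\le C_\epsilon w_L^\epsilon$ for every $\epsilon>0$, and

$$w_L\le v_L\,w_jw_{L-j}\qquad(0\le j\le L).\tag{1}$$

Typical choices of $w_L$ are $e^{\sqrt L}$, $2^L$ and $L!$. The sequence $v_L$ absorbs lower-order factors.

**Definition II.2 (Balanced channel).** A channel is balanced with profile $(w,v)$ if the following hold.

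- **B.1** $\|c_\nu\|_1\le v_{|\nu|}/w_{|\nu|}$ for all $\nu$.
- **B.2** Whenever $|\nu|\le L$, some function $h$ satisfies
$$\|h\|_\infty+w_L\|Ph-T_\nu\|_\infty\le v_Lw_{|\nu|}.$$

By B.1, a nearly unbiased estimator of $T_\nu(\theta)$ must have size at least about $w_{|\nu|}$. Condition B.2 says that this size suffices. The two conditions resemble link conditions for inverse problems [15]. The learner knows neither the profile nor the functions $h$.

### C. Method

Two exposures give inner products between functions of the form $Ph$. A third exposure, through $t$, gives the effect of multiplying them by $\theta$. This is the operator construction of [8]–[10]. Instead of diagonalizing the operator, we run the Chebyshev recursion on it.

Let $\phi=(\phi_1,\dots,\phi_S)^T$ be the first $S$ orthonormal Hermite functions on $\mathbb R^d$, ordered by degree. For $B\ge1$, $x\in\mathbb R$ and $y\in\mathbb R^k$, define

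$$\Phi_B(x,y)=\frac{yy^T}{\max(x,\|y\|/B)},\qquad \Phi_B(x,0)=0 .$$

**Algorithm 1.** The inputs are bursts $(r_{i1},r_{i2},r_{i3})_{i\le n}$ and a number $\eta\in(0,1/40)$.

1. Set $S=\lceil n^\eta\rceil$ and $\lambda=S^2n^{-1/2}$.
2. Let $\hat K_0$ and $\hat K_l$, $1\le l\le k$, be the symmetric parts of
$$\frac1n\sum_i\phi(r_{i1})\phi(r_{i2})^T\quad\text{and}\quad\frac1n\sum_it_l(r_{i3})\,\phi(r_{i1})\phi(r_{i2})^T .$$
3. Set $W=\hat K_0+\lambda I$, $J_l=W^{-1/2}\hat K_lW^{-1/2}$, and
$$x_\nu=T_{\nu_1}(J_1)\cdots T_{\nu_k}(J_k)\,W^{1/2}\!\int\phi\,dr .$$
4. Let $X_D$ have columns $x_\nu$, $|\nu|\le D$. Let $\hat D$ be the largest $D$ with $X_D^TX_D\succeq S^{-2}I$, and put $X=X_{\hat D}$.
5. Set $(\hat c_\nu(r))_\nu=(X^TX)^{-1}X^TW^{1/2}\phi(r)$ and $\hat p=\sum_{|\nu|\le\hat D}\hat c_\nu T_\nu$.
6. Return $\widehat{\mathrm{CRB}}(\theta)=\big[\int\Phi_S(\hat p,\nabla_\theta\hat p)\,dr\big]^{-1}$.

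If a step is undefined, the output is arbitrary. Steps 2–5 need one pass over the data and linear algebra on matrices of size $S$.

## III. Theoretical Properties

In Secs. III-A and III-B, constants depend only on $k$, $d$, $M$, the profile, and the chosen $\epsilon$ or $\eta$.

### A. Learning Error

Suppose that a generator $q$ and a parameter distribution $\pi'$ are fitted to unlabeled bursts by any method. The GCRB of this generator is $\mathrm{CRB}_q$.

**Theorem III.1.** Let $(\pi,p)$ and $(\pi',q)$ be regular with the same statistic $t$, and let $p$ be balanced. For every $\epsilon\in(0,1/2)$,

$$\sup_{\theta\in\Theta}\|\mathrm{CRB}_q(\theta)-\mathrm{CRB}_p(\theta)\|\le C_\epsilon\,\mathrm{TV}\big(p^{(4)},q^{(4)}\big)^{1/2-\epsilon}.$$

The generator need not be balanced. The learning-error bound in [1] involves the total variation distance and the score error at each $\theta$. With our stronger smoothness assumptions and balance, a single distance between observable distributions is enough.

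### B. Sampling Error and Validity

**Theorem III.2.** Let the model be regular and balanced. For $n\ge C$, with probability at least $1-Cn^{-2\eta}$, Algorithm 1 satisfies

$$\sup_{\theta\in\Theta}\Big(\|\widehat{\mathrm{CRB}}(\theta)-\mathrm{CRB}_p(\theta)\|+\|\hat p(\cdot;\theta)-p(\cdot;\theta)\|_1\Big)\le Cn^{-1/4+10\eta}.$$

A fourth exposure lets us guarantee a lower bound without assuming balance.

**Corollary III.3 (Valid bound).** Fix $M$ and $\eta\in(0,1/40)$. There is a function $\underline{\mathrm{CRB}}$ of $n$ four-exposure bursts with the following property. For every regular model with constants $M$, with probability at least $1-n^{-2\eta}$,

$$\underline{\mathrm{CRB}}(\theta)\preceq\mathrm{CRB}_p(\theta)\qquad\text{for all }\theta\in\Theta.$$

If $p$ is balanced, then on the same event the two sides differ by at most $Cn^{-1/4+4\eta}$.

This construction requires knowledge of $M$, and we make no claim about its computational cost.

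### C. Optimality

Let $\bar p(r)=\exp\int\log p(r;\theta)\,\pi(d\theta)$ and $\|f\|_*^2=\int f^2/\bar p$. Since $\int\bar p\le1$, we have $\|f\|_1\le\|f\|_*$.

**Theorem III.4.** Fix any regular model $(\pi,p)$, any burst length $m$, and any $\theta_0\in\Theta$. There are constants $M'$ and channels $q_\delta$, for small $\delta>0$, such that $(\pi,q_\delta)$ is regular with constants $M'$ and

$$\chi^2\big(q_\delta^{(m)}\,\|\,p^{(m)}\big)\le\delta^2,\qquad\lambda_{\max}\big(\mathrm{CRB}_p(\theta_0)-\mathrm{CRB}_{q_\delta}(\theta_0)\big)\ge\delta^{1/2+o(1)}.$$

If $p$ is balanced and B.1 also holds in the norm $\|\cdot\|_*$, the $q_\delta$ can be chosen balanced with a common profile.

Thus the exponent in Theorem III.1 is sharp. Taking $\delta=1/(2\sqrt n)$, the laws of the two data sets are within $\frac12(e^{1/4}-1)^{1/2}<1/3$ in total variation. This has two consequences, even when $\pi$ is known.

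- Every estimator has error at least $n^{-1/4-o(1)}$, with probability at least $1/3$, under one of the two channels. By Proposition IV.1(a), this happens even among balanced channels.
- Every bound that is valid with probability $5/6$ for all models with constants $M'$ has a gap of at least $n^{-1/4-o(1)}$ at $p$ itself, with probability at least $1/2$.

Neither the third exposure nor balance can simply be dropped.

**Proposition III.5.**

(a) Let $(\pi,p)$ be regular, with $p$ not affine in $\theta$ and $|\partial_\theta^\nu p|\le Cp$ for $|\nu|\le2$. Then some regular model $(\pi,q)$ has $q^{(2)}=p^{(2)}$ and a different CRB. If $p$ is balanced, so is $q$.

(b) For every $m$, there are two regular models with the same $m$-exposure law and different CRBs.

## IV. Measurement Model Examples

### A. Linear and Camera Models

**Proposition IV.1.** Let $\pi$ satisfy A.1. The following models are regular and balanced.

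(a) $R=A\theta+V$, where $A$ has rank $k$, $V$ is zero-mean nondegenerate Gaussian noise, and $t$ is a linear unbiased estimator. Here $w_L=\sqrt{L!}$, and B.1 holds in the norm $\|\cdot\|_*$.

(b) $R=gN+V\in\mathbb R^k$, with gain $g>0$ and independent photon counts $N_l\sim\mathrm{Poisson}((x_0+x_1\theta_l)/g)$, where $x_0>x_1>0$. The read noise $V$ is independent of $N$. It has mean zero, a positive Schwartz density and a finite exponential moment. Here $t_l=(R_l-x_0)/x_1$ and $w_L=L!$.

In (b), the read noise may be non-Gaussian and dependent across pixels. In both cases the learner is given only $t$.

### B. Generic Channels

**Theorem IV.2.** Fix $k$, $d$, $t$ and $M$. There is a random smooth function $Z(r,\theta)$, vanishing for $r\notin[0,1]^d$ and with deterministic bounds on all derivatives, that has the following property. For every regular model $(\pi,p)$ with constants $M$ and every sufficiently small $\sigma>0$, the model $(\pi,p+\sigma Z)$ is regular and almost surely balanced.

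This is our meaning of *generic*: one perturbation law works for every starting channel. The theorem is in the spirit of smoothed analysis [16], [17], and is a quantitative counterpart of generic completeness [18].

## V. Conclusions and Future Work

For regular balanced channels, the CRB can be learned without ground truth. Three exposures give the optimal exponent $1/4$, and four give a valid lower bound with that exponent. As in overfitted finite mixtures [19], the exponent comes from perturbations that are visible only at second order.

The results are asymptotic in fixed dimension. The constants may grow quickly with $k$ and $d$, and we have not assessed them numerically. We do not know whether Theorem III.1 holds with three exposures. Bursts whose length grows with $n$, and exposures with dependent noise, also remain to be studied.

## VI. Proofs

### A. Preliminaries

Substituting $\theta_l=\cos\omega_l$ and integrating by parts, A.2 gives

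$$\|c_\nu\|_1\le C_b(1+|\nu|)^{-b}\quad\text{for all }b.\tag{2}$$

Under B.1, polynomial factors are absorbed by powers of $v_L$, so

$$\sum_{|\nu|\ge L}(1+|\nu|)^2\|c_\nu\|_1\le C_\epsilon w_L^{-1+\epsilon}.\tag{3}$$

Every polynomial $f=\sum_{|\nu|\le L}f_\nu T_\nu$ satisfies

$$\|f\|_\infty+\|\nabla f\|_\infty\le\sum_\nu(1+|\nu|)^2|f_\nu|\le(L+2)^C\|f\|_\pi.\tag{4}$$

The first inequality uses $|T_j'|\le j^2$. For the second, $|f_\nu|\le2^k\|f\|_\infty$, and expansion in Legendre polynomials together with A.1 gives $\|f\|_\infty\le C(L+1)^k\|f\|_\pi$.

Hermite functions satisfy $\|\phi_i\|_\infty\le1$. Cauchy–Schwarz with the weight $\prod_l(1+r_l^2)$ gives $\|\phi_i\|_1\le C\sqrt i$. Hermite coefficients decay faster than every power, uniformly on bounded sets of Schwartz functions [20]. With $\mu(\theta)=\mathbb E_\theta\phi$, it follows that

$$\sup_\theta\|p(\cdot;\theta)-\phi^T\mu(\theta)\|_1\le C_bS^{-b}.\tag{5}$$

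Finally, $\|\Phi_B(x,y)\|\le B\|y\|$, and differentiation where $y\neq0$ gives $\|d\Phi_B\|\le B^2|dx|+3B\|dy\|$ along any segment. Also $\Phi_B(p,\nabla p)=p\,ss^T\min(1,B/\|s\|)$. Hence, for integrable functions $x(r)$ and $y(r)$ and each $\theta$,

$$\Big\|\int\Phi_B(x,y)\,dr-F_p\Big\|\le3B^2\big(\|x-p\|_1+\|y-\nabla p\|_1\big)+M_{b+2}B^{-b}.\tag{6}$$

### B. The Cancellation Lemma

Write $X\lessapprox Y$ if $X\le C_\epsilon\tau^{-\epsilon}Y$ for every $\epsilon>0$.

**Lemma VI.1.** Let $p$ be balanced and $0<\tau<1$. Let $J_1,\dots,J_k$ be self-adjoint contractions on a Hilbert space, not necessarily commuting. Let $U$ map bounded functions linearly into this space, and suppose that for all $g$, $h$ and $l$,

$$\|Ug+J_lUh\|\le\|Pg+\theta_lPh\|_\infty+\tau(\|g\|_\infty+\|h\|_\infty).\tag{7}$$

Put $x_\nu=T_{\nu_1}(J_1)\cdots T_{\nu_k}(J_k)U1$, and let $L$ be the first index with $w_L\ge1/\tau$. Then $L\lessapprox1$, and there are functions $h_\nu$, $|\nu|\le L$, with

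$$\|x_\nu-Uh_\nu\|+\|Ph_\nu-T_\nu\|_\infty+\tau\|h_\nu\|_\infty\lessapprox\tau w_{|\nu|}.\tag{8}$$

Moreover, whenever $\|g\|_\infty\le1$,

$$\Big\|Ug-\sum_\nu\gamma_\nu x_\nu\Big\|\lessapprox\tau,\qquad\gamma_\nu=\int c_\nu g\,dr.\tag{9}$$

*Proof.* If $L\ge1$, then (1) gives $w_L\le v_Lw_1/\tau$. Since $v_L\le C_\epsilon w_L^\epsilon$, we obtain $L\le v_L\lessapprox1$. Take $h_\nu$ from B.2 at level $L$, so that

$$\|Ph_\nu-T_\nu\|_\infty+\tau\|h_\nu\|_\infty\le\tau v_Lw_{|\nu|}.\tag{10}$$

Fix $l$ and an index $\nu$ with $\nu_l=0$. For $j\le L-|\nu|$, let $y_j=Uh_{\nu'}$, where $\nu'$ is $\nu$ with its $l$th entry replaced by $j$. Define

$$d_1=y_1-J_ly_0,\qquad d_{j+1}=y_{j+1}-2J_ly_j+y_{j-1}.$$

The Chebyshev recursion, (7) and (10) give $\|d_j\|\le4\tau v_Lw_{|\nu|+j}$. As in the classical error analysis of this recursion [21],

$$y_j-T_j(J_l)y_0=\sum_{i=1}^j\tilde T_{j-i}(J_l)\,d_i,$$

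where $\tilde T_j$ is the Chebyshev polynomial of the second kind. Since $\|\tilde T_j(J_l)\|\le j+1$, the right side has norm at most $4j^2\tau v_Lw_{|\nu|+j}$.

Now start from $\|U1-Uh_0\|\le2\tau v_Lw_0$ and raise the coordinates in the order $k,\dots,1$. Each $T_j(J_l)$ is a contraction, so the errors add:

$$\|x_\nu-Uh_\nu\|\le(2+4L^2)\,\tau v_Lw_{|\nu|}.$$

This proves (8).

For (9), B.1 gives $|\gamma_\nu|w_{|\nu|}\le v_L$ when $|\nu|\le L$. The growth of the errors is therefore cancelled by the decay of the coefficients:

$$\sum_{|\nu|\le L}|\gamma_\nu|\,w_{|\nu|}\lessapprox1.\tag{11}$$

Set $g'=g-\sum_{|\nu|\le L}\gamma_\nu h_\nu$. By (3), (10) and (11), $\|g'\|_\infty\lessapprox1$ and $\|Pg'\|_\infty\lessapprox\tau$. Thus (7) gives $\|Ug'\|\lessapprox\tau$. By (8) and (11), replacing every $Uh_\nu$ by $x_\nu$ costs $\lessapprox\tau$. The terms with $|\nu|>L$ also cost $\lessapprox\tau$, by (3) and $\|x_\nu\|\le\|U1\|\le2$. ∎

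### C. Proof of Theorem III.1

Let $\delta>0$ be an upper bound on the total variation distance. We may assume that $\delta$ is small, since both CRBs are bounded. Work in $L^2(\pi')$, let $J_l$ be multiplication by $\theta_l$, and let $U=Q$, where $Qg(\theta)=\int g(r)q(r;\theta)\,dr$.

Consider the statistic

$$\big[g(R_1)+t_l(R_2)h(R_1)\big]\,\big[g(R_3)+t_l(R_4)h(R_3)\big].$$

Its mean is $\|Qg+\theta_lQh\|_{\pi'}^2$ under $q^{(4)}$ and $\|Pg+\theta_lPh\|_\pi^2$ under $p^{(4)}$. By A.3 and Hölder's inequality for the measure $|p^{(4)}-q^{(4)}|$, these means differ by at most $C_b\delta^{1-1/b}(\|g\|_\infty+\|h\|_\infty)^2$. Hence (7) holds with $\tau=C_b\delta^{1/2-1/(2b)}$.

Here $x_\nu=T_\nu$, so (9) says that $f=Qg-Pg$ satisfies $\|f\|_{\pi'}\lessapprox\tau$ whenever $\|g\|_\infty\le1$. Truncate the Chebyshev series of $f$ at degree $\lceil\tau^{-\epsilon'}\rceil$. By (2) for both channels, the remainder and its gradient are at most $C_{\epsilon'}\tau$. Apply (4), with $\pi'$, to the truncation. Since $\epsilon'$ is arbitrary, $\|f\|_\infty+\|\nabla f\|_\infty\lessapprox\tau$.

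Taking the supremum over $g$ gives, for every $\theta$,

$$\|q-p\|_1+\|\nabla q-\nabla p\|_1\lessapprox\tau.$$

Apply (6) to both channels with $(x,y)=(q,\nabla q)$, $B=\tau^{-\epsilon'}$, and a moment of order greater than $2+1/\epsilon'$. This gives $\|F_q-F_p\|\lessapprox\tau$. Choosing $b$ large and inverting completes the proof. ∎

### D. Proof of Theorem III.2

*Empirical operators.* The means of $\hat K_0$ and $\hat K_l$ are $K_0=\int\mu\mu^Td\pi$ and $K_l=\int\theta_l\mu\mu^Td\pi$. Their mean squared Frobenius errors are at most $CS^2/n$. With probability at least $1-C/S^2$, all these errors are therefore at most $\lambda/2$. We work on this event.

We have $W\succeq K_0+\frac\lambda2I\succeq\pm\hat K_l$, so each $J_l$ is a symmetric contraction. Put $a(g)=\int g\phi\,dr$ and $Ug=W^{1/2}a(g)$. Then $\|a(g)\|\le CS\|g\|_\infty$, and (5) gives

$$\|\mu^Ta(g)-Pg\|_\infty\le Cn^{-1}\|g\|_\infty.\tag{12}$$

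With $f=\mu^Ta(g)+\theta_l\mu^Ta(h)$, we can write

$$Ug+J_lUh=W^{-1/2}\Big[\int\mu f\,d\pi+(W-K_0)a(g)+(\hat K_l-K_l)a(h)\Big].$$

The first term contributes at most $\|f\|_\pi$, because $K_0\preceq W$. The other two contribute at most $CS\sqrt\lambda(\|g\|_\infty+\|h\|_\infty)$. Thus (7) holds with $\tau=CS^2n^{-1/4}$, and the vectors of Lemma VI.1 are those of the algorithm.

*The selected degree.* Let $D$ be the largest index with $w_D\le1/(\tau S)$. It exists for large $n$, and $D<L\lessapprox1$. From $W\succeq K_0$ and (12),

$$\|Uh\|\ge\|Ph\|_\pi-\tau\|h\|_\infty.$$

Apply this to $h=\sum_{|\nu|\le D}f_\nu h_\nu$. By (8) and (4),

$$\Big\|\sum_{|\nu|\le D}f_\nu x_\nu\Big\|\ge\Big[(D+2)^{-C}-\frac{n^{o(1)}}S\Big]\sum_\nu|f_\nu|\ge\frac1S\sum_\nu|f_\nu|$$

for large $n$. Hence $\hat D\ge D$. By (3) and $w_{D+1}>1/(\tau S)$,

$$\sum_{|\nu|>\hat D}(1+|\nu|)^2\|c_\nu\|_1\lessapprox\tau S.\tag{13}$$

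*The coefficients.* For $\|g\|_\infty\le1$, (9) and (13) give $\|Ug-X\gamma\|\lessapprox\tau S$, where $\gamma=(\gamma_\nu)_{|\nu|\le\hat D}$. The left inverse of $X$ in Step 5 has norm at most $S$. Therefore $|\int(\hat c_\nu-c_\nu)g|\lessapprox\tau S^2$, and so $\|\hat c_\nu-c_\nu\|_1\lessapprox\tau S^2$.

Since $X$ has full column rank, it has at most $S$ columns, and $\hat D<S$. Summing and using (13), we get, uniformly in $\theta$,

$$\|\hat p-p\|_1+\|\nabla\hat p-\nabla p\|_1\lessapprox\tau S^5.$$

By (6) with $B=S$, the FIM error is $\lessapprox\tau S^7=CS^9n^{-1/4}$. It is thus at most $Cn^{-1/4+10\eta}$, and inversion gives the result. ∎

### E. Proof of Corollary III.3

Take $S=\lceil n^\eta\rceil$. Let $\hat G$ be the empirical mean of $\phi(R_1)\otimes\cdots\otimes\phi(R_4)$, with entries rounded to multiples of $1/n$. Rounding makes all subsequent choices measurable.

Let $\mathcal C$ be the set of regular models with constants $M$ whose tensor $\int\mu^{\otimes4}d\pi$ lies within $2S^3n^{-1/2}$ of $\hat G$ in Frobenius norm. The unrounded mean squared error is at most $S^4/n$, so $\mathcal C$ contains the truth with probability at least $1-S^{-2}$.

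If $\mathcal C$ is empty, return zero. Otherwise choose a member with channel $q_0$ and set

$$\hat e=\sup_{(\pi',q)\in\mathcal C}\sup_\theta\|F_q-F_{q_0}\|,\qquad\underline{\mathrm{CRB}}=(F_{q_0}+\hat eI)^{-1}.$$

If the truth is in $\mathcal C$, then $F_p\preceq F_{q_0}+\hat eI$, which proves validity.

By (5) and $\sum_{i\le S}\|\phi_i\|_1^2\le CS^2$, any two members of $\mathcal C$ have four-exposure laws within $CS^7n^{-1/2}$ in total variation. If $p$ is balanced, Theorem III.1 shows that every member has a FIM within $Cn^{-1/4+4\eta}$ of $F_p$. This bounds the gap. ∎

### F. Proof of Theorem III.4

*Perturbations.* The derivative of the FIM at $\theta_0$ in the direction $\psi(\theta)\xi(r)$ is

$$\Lambda(\psi,\xi)=\nabla\psi\,u^T+u\,\nabla\psi^T-\psi\int ss^T\xi\,dr,\qquad u=\int s\,\xi\,dr,$$

with everything evaluated at $\theta_0$. Call $\xi$ *active* if $u\ne0$ or $\int ss^T\xi\ne0$.

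There is an active $\xi\in C_c^\infty(\mathbb R^d)$ orthogonal to $\mathcal A=\mathrm{span}(1,t_1,\dots,t_k)$. Otherwise all $s_l$ and all products $s_ls_{l'}$ would lie in $\mathcal A$. The functions $1,s_1,\dots,s_k$ are linearly independent, so they would span $\mathcal A$, and $\mathcal A$ would be an algebra. This is impossible, because the powers of a nonconstant continuous function on $\mathbb R^d$ are linearly independent.

*A hidden polynomial.* For any active $\xi$ and any $L\ge2$, we construct a polynomial $\psi$ of degree at most $L+2$, orthogonal in $L^2(\pi)$ to all polynomials of degree less than $L$, with

$$\|\psi\|_\pi=1,\qquad\lambda_{\max}\Lambda(\psi,\xi)\ge L^{-C}.\tag{14}$$

Let $\kappa_L$ represent evaluation at $\theta_0$ among polynomials of degree at most $L$. Then $\kappa_L(\theta_0)=\|\kappa_L\|_\pi^2\ge1$. Put

$$\ell=\theta_1-\theta_{0,1},\qquad\chi_1=\ell\kappa_L,\qquad\chi_2=\kappa_{L+2}-\kappa_L.$$

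Both $\chi_1$ and $\chi_2$ have the required orthogonality. We have $\chi_1(\theta_0)=0$ and $\partial_1\chi_1(\theta_0)=\|\kappa_L\|_\pi^2\ge\max(1,\|\chi_1\|_\pi/2)$. By (4), $\|\chi_1\|_\pi\ge L^{-C}$. Also

$$\|\chi_1\|_\pi^2=\langle\kappa_L,\ell\chi_1\rangle=-\langle\chi_2,\ell\chi_1\rangle\le2\|\chi_2\|_\pi\|\chi_1\|_\pi,\qquad\chi_2(\theta_0)=\|\chi_2\|_\pi^2.$$

If $u\ne0$, normalize $\chi_1$ and use $\|xu^T+ux^T\|\ge\|x\|\|u\|$. If $u=0$, normalize $\chi_2$. A choice of sign gives (14).

*The burst law.* Let $q=p+\sigma\psi\xi$, and let $\Gamma=L^C$ bound the sum in (4) for $\psi$. Since $|\xi|\le Cp$, the function $q$ is a channel satisfying $\mathbb E_\theta t=\theta$ whenever $\sigma\Gamma$ is small. Expanding the product,

$$q^{(m)}-p^{(m)}=\sigma\Delta+O(\sigma^2\Gamma^2)\,p^{(m)},\qquad\Delta=\sum_i\xi(r_i)\int\psi\prod_{j\ne i}p(r_j;\theta)\,d\pi .$$

With $\rho_L=\int\Delta^2/p^{(m)}$, it follows that

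$$\chi^2(q^{(m)}\|p^{(m)})\le2\sigma^2\rho_L+C\sigma^4\Gamma^4.\tag{15}$$

Expand each factor in $\Delta$ in Chebyshev polynomials. Terms of total degree below $L$ vanish, and every remaining $\theta$-integral is at most one in absolute value. By (2), $\|\Delta\|_1\le C_bL^{-b}$ for all $b$. Since $|\Delta|\le C\Gamma p^{(m)}$, also $\rho_L\le C_bL^{-b}$.

Choose the first $L\ge2$ with $\rho_L\le\delta$. Then $L=\delta^{-o(1)}$. By (15), there is $\sigma_0=\delta^{1/2+o(1)}$ such that $\chi^2\le\delta^2$ for every $\sigma\in[\sigma_0,2\sigma_0]$.

Each derivative of $\sigma\psi$ of fixed order is at most $\delta^{1/2-o(1)}$, so the regularity constants of $q$ can be chosen independently of $\delta$. Moreover,

$$F_q(\theta_0)-F_p(\theta_0)=\sigma\Lambda(\psi,\xi)+O(\sigma^2\Gamma^2).$$

Together with (14), expansion of the inverse gives the claimed separation.

*Balanced alternatives.* Jensen's inequality gives $p^{(m)}\ge\bar p^{\otimes m}$. Repeat the expansion of $\Delta$ using the norm $\|\cdot\|_*$ in each factor. By (1), the terms of total degree $j$ contribute at most $w_j^{-1+o(1)}$. Summing as in (3) gives $\rho_L\le w_L^{-2+o(1)}$.

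Now choose the first $L\ge2$ with $w_L\ge\delta^{-1/2}$. Then $L=\delta^{-o(1)}$, and (1) gives $w_{L+2}=\delta^{-1/2-o(1)}$. The preceding conclusions hold for some $\sigma_0=\delta^{1/2+o(1)}$ that also satisfies $2\sigma_0\Gamma w_{L+2}\le1$. This inequality preserves B.1 up to a constant. It likewise preserves B.2 at levels $L'\le L+2$, with the same functions $h$.

For $L'>L+2$, linearity and B.2 give a function $g$ with

$$\|g\|_\infty+w_{L'}\|Pg-\psi\|_\infty\le\Gamma v_{L'}w_{L+2}\le v_{L'}/\sigma .$$

Put $z_{L'}=\int\xi g$. For $x\le1/2$, the set of $\sigma\in[\sigma_0,2\sigma_0]$ with $|1+\sigma z_{L'}|<x$ has length at most $8x\sigma_0$. We can therefore choose $\sigma$ so that $|1+\sigma z_{L'}|\ge1/(20L'^2)$ for all such $L'$.

Given $h$ from B.2 at level $L'$, set $y=\sigma(\int\xi h)/(1+\sigma z_{L'})$. Then

$$Q(h-yg)=Ph-y(Pg-\psi).$$

Thus $q$ satisfies B.2 with $v_{L'}$ replaced by $C(L'+1)^2v_{L'}^2$, independently of $\delta$. ∎

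### G. Proof of Proposition III.5

(a) We first find $\theta_0$ and a polynomial $f$, of unit norm and orthogonal to affine functions in $L^2(\pi)$, such that $\xi=\int fp\,d\pi$ is active.

Suppose that there are none. By density of polynomials, the means under $\theta$ of $s(\cdot;\theta_0)$ and $ss^T(\cdot;\theta_0)$ are then affine in $\theta$, for every $\theta_0$. For any direction $e$, with $s_e=e^Ts$, this gives

$$\int s_e(r;\theta_0)\,\partial_e^2p(r;\theta)\,dr=\int s_e(r;\theta_0)^2\,\partial_e^2p(r;\theta)\,dr=0.$$

Differentiate the first integral in $\theta_0$ along $e$, add the second, and set $\theta=\theta_0$. The result is $\int(\partial_e^2p)^2/p=0$. Hence $p$ is affine, a contradiction.

Take $\psi$ from (14) with $L>\deg f$, and put $\xi'=\int\psi p\,d\pi$. Let $O$ be the rotation of $L^2(\pi)$ through the angle $\sigma$ in the plane of $f$ and $\psi$. Define $q(r;\cdot)=Op(r;\cdot)$, that is,

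$$q=p+\sin\sigma\,(\psi\xi-f\xi')+(\cos\sigma-1)(f\xi+\psi\xi').$$

The pair density is the inner product of $p(r_1;\cdot)$ and $p(r_2;\cdot)$, so it is unchanged. The Schwartz functions $\xi$ and $\xi'$ are orthogonal to $\mathcal A$. They are bounded by $Cp$, because the score is bounded. Hence $(\pi,q)$ is regular for small $\sigma$.

The derivative of $F_q(\theta_0)$ at $\sigma=0$ is $\Lambda(\psi,\xi)-\Lambda(f,\xi')$. The first term has norm at least $L^{-C}$. The second has norm at most $C\|\xi'\|_1\le C_bL^{-b}$. For large $L$ and small $\sigma\neq0$, the FIM therefore changes.

Only finitely many $c_\nu$ change, so B.1 persists after enlarging $v$. Also $Q=OP$, the map $O$ is bounded in the supremum norm, and $O^{-1}T_\nu-T_\nu$ is a combination of $f$ and $\psi$ with bounded coefficients. This preserves B.2, up to a constant, at levels above $L+2$. At the finitely many lower levels, take $h=0$.

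(b) Let $k=d=1$ and let $\varphi$ be the standard normal density. Choose nonzero $e_1,e_2\in C_c^\infty$ with disjoint supports, zero integrals and $|e_i|\le\varphi/2$, such that $e_2$ is even and $\int re_1\,dr\ne0$. Set

$$t(r)=r\Big/\!\int r'e_1(r')\,dr',\qquad p_N=\varphi+\theta e_1+T_N(\theta)e_2 .$$

Let $\theta=\cos\omega$ with $\omega$ uniform. These models are regular. The burst law depends on $N$ only through $\mathbb E[\cos^i\omega\,\cos^jN\omega]$ with $i+j\le m$. For $N>m$, orthogonality of frequencies makes this equal to $\mathbb E\cos^i\omega\cdot\mathbb E\cos^j\omega$. However,

$$F_{p_N}(1)=\int\frac{e_1^2}{\varphi+e_1}+N^4\int\frac{e_2^2}{\varphi+e_2}.$$

Take $N=m+1$ and $N=m+2$. ∎

### H. Proof of Proposition IV.1

Regularity is immediate in (a). In (b), A.2 follows by summing translates of the read-noise density against derivatives of Poisson probabilities. The score has all moments because it is a conditional expectation of the Poisson score.

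Write $j=|\nu|$; the case $j=0$ is trivial. For both choices of $w$, any factor $C^L$ is $w_L^{o(1)}$, and $w_L\le2^Lw_iw_{L-i}$.

*Condition B.1.* Both densities extend to entire functions of the parameter. For $\varrho\ge1$, Cauchy's formula gives, in either of our norms,

$$\|c_\nu\|\le2^k\varrho^{-j}\sup_{\max_l|z_l|\le\varrho}\|p(\cdot;z)\|.$$

In (a), $\bar p$ is a constant multiple of the Gaussian density at the mean of $\pi$, so $\|p(\cdot;z)\|_*\le e^{C\varrho^2}$. In (b), summing the Poisson series gives $\|p(\cdot;z)\|_1\le e^{C\varrho}$. Taking $\varrho=\sqrt j$ and $\varrho=j$, respectively, bounds the coefficients by $C^{j+1}/w_j$.

*Condition B.2.* In (a), let $\Sigma$ be the covariance of $t$ and put $H(z;r)=\exp(z^Tt(r)-z^T\Sigma z/2)$. In (b), for small $z$, put

$$H(z;r)=e^{-(x_0/x_1)\sum_lz_l}\,\frac{\prod_l(1+gz_l/x_1)^{r_l/g}}{\mathbb E\prod_l(1+gz_l/x_1)^{V_l/g}}.$$

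In both cases $\mathbb E_\theta H(z;R)=e^{z^T\theta}$, so $\partial_z^\nu H(0;R)$ is unbiased for $\theta^\nu$.

Fix $b\ge2$. In (a), the $L^b$ norm of $H$ on the polydisc of radius $\sqrt j$ is at most $C_b^j$. In (b), it is bounded on a small polydisc depending on $b$. Both bounds are uniform in $\theta$. By Cauchy's formula, the estimator of $\theta^\nu$ has $L^b$ norm at most $C_b^{j+1}w_j$. The same form of bound holds for an unbiased estimator of $T_\nu$, whose monomial coefficients have absolute sum at most $3^j$.

For $j\le L$, clip that estimator at $B=C_b^{L+1}w_L^{1/b}w_j$. Its bias is at most $(C_b^{L+1}w_j)^bB^{1-b}=B/w_L$. Hence B.2 holds with the factor $\inf_b2C_b^{L+1}w_L^{1/b}=w_L^{o(1)}$. ∎

### I. Proof of Theorem IV.2

*The profile.* Choose positive $\beta_j\uparrow\infty$ with $\beta_j/j$ nonincreasing, and put $w_L=\exp\sum_{j=1}^L\beta_j/j$. This sequence grows faster than every power. It is submultiplicative because its logarithm is concave. Since $w_L\le(eL)^{\beta_L}$ for $L\ge1$, (2) lets us choose $\beta_j$ growing so slowly that $\|c_\nu\|_1\le C/w_{|\nu|}$ for all channels with constants $M$.

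*The perturbation.* Take disjoint cubes in $[0,1]^d$ with sides of order $i^{-2}$. Place $k+2$ disjoint rescaled copies of a fixed smooth bump in the $i$th cube. Some combination $e_i$ of them is orthogonal to $1,t_1,\dots,t_k$ and has $\|e_i\|_1=1$. Its derivatives of any fixed order grow at most polynomially in $i$.

For $L^k<i\le(L+1)^k$, set $\alpha_i=\exp\big(-\sqrt{\log w_L\,\log(L+2)}\big)$. These weights are nonincreasing, decay faster than every power, and satisfy $1/\alpha_{(L+1)^k}=w_L^{o(1)}$. With independent $\zeta_{\nu i}$ uniform on $[-1,1]$, define

$$Z(r,\theta)=\sum_{\nu,i}\zeta_{\nu i}\,\frac{\alpha_i}{w_{|\nu|}}\,e_i(r)T_\nu(\theta).$$

The series and all its derivatives converge with deterministic bounds. Since $p$ is bounded below on $[0,1]^d\times\Theta$, the perturbed model is regular for small $\sigma$. It satisfies B.1. Below, $c_\nu$ and $P$ refer to the perturbed channel.

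*Condition B.2.* Fix $L$, and let $N\le(L+1)^k$ be the number of indices with $|\nu|\le L$. Consider the $N\times N$ matrix

$$A_{\nu i}=\frac{w_{|\nu|}}{\sigma\alpha_i}\int c_\nu\,\mathrm{sign}(e_i)\,dr,\qquad|\nu|\le L,\quad i\le N.$$

It is a deterministic matrix plus $(\zeta_{\nu i})$.

Condition on all columns but one, and choose a unit vector orthogonal to them. One of its coordinates has magnitude at least $N^{-1/2}$. The remaining column is therefore within distance $x$ of the span of the others with probability at most $\sqrt N\,x$.

The row norms of $A^{-1}$ are the reciprocals of these distances. A union bound over columns and over $L$ shows that, almost surely, there is a finite $Y$ such that for every $L$ all entries of $A^{-1}$ are at most $Y(L+1)^{2k+2}$ in magnitude.

For $|\nu|\le L$, set

$$h=w_{|\nu|}\sum_{i\le N}\frac{(A^{-1})_{i\nu}}{\sigma\alpha_i}\,\mathrm{sign}(e_i).$$

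The supports are disjoint, so $\|h\|_\infty\le w_{|\nu|}w_L^{o(1)}$. For $|\nu'|\le L$, the integral $\int c_{\nu'}h$ equals one if $\nu'=\nu$ and zero otherwise. By (3),

$$\|Ph-T_\nu\|_\infty\le\|h\|_\infty\sum_{|\nu'|>L}\|c_{\nu'}\|_1\le w_{|\nu|}w_L^{-1+o(1)}.$$

This is B.2. ∎
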